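# DEFORMATIONS OF COHERENTLY ORIENTED NORMAL MAPS

Claude

*Autonomous unpublished manuscript*

For a pointed polyhedral convex set $C$, let $\mathcal P(C)$ be the set of matrices $A$ whose normal map $A_C$ is coherently oriented. These are the matrices for which the affine variational inequality over $C$ has exactly one solution for every constant term. On the nonnegative orthant they are the P-matrices, each of which can be deformed to the identity without loss of uniqueness. We prove that such a deformation still exists if $\dim C\le 3$, or if $A+A^T$ has at most one negative eigenvalue, and that both bounds are sharp. For simple polytopes in $\mathbb R^4$, the set $\mathcal P(C)$ can have arbitrarily many components on which $A+A^T$ has exactly two negative eigenvalues. If the dimension is allowed to grow, such a component can have the homotopy type of any finite connected simplicial complex. We also show that, in every dimension at least four, the analogue of the class of $P_0$-matrices can be larger than the closure of $\mathcal P(C)$.

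*Key words.* Affine variational inequality, normal map, coherent orientation, P-matrix, universality.

**1. Introduction.** Given a polyhedral convex set $C\subset\mathbb R^n$, a matrix $A$ and a vector $a$, the affine variational inequality asks for $z\in C$ with

$$\langle Az-a,\,y-z\rangle\ge 0,\qquad \forall y\in C. \tag{AVI}$$

Let $\pi_C$ be the Euclidean projection onto $C$. Through $z=\pi_C(x)$, the solutions correspond one to one to those of the normal equation

$$A_C(x):=A\pi_C(x)+x-\pi_C(x)=a. \tag{NE}$$

Robinson (1992) showed that $A_C$ is a homeomorphism exactly when it is coherently oriented. Cao and Ferris (1996) showed that their pivotal method then reaches the solution with a homotopy parameter that decreases throughout. We fix a pointed set $C$ and study the set $\mathcal P(C)$ of all matrices with this property.

The pivotal method deforms $a$ and leaves $A$ alone. One could instead deform $A$, starting from a positive definite matrix. For $C=\mathbb R^n_+$ this is always possible: $\mathcal P(C)$ is the class of P-matrices (Samelson, Thrall and Wesler 1958), and it contains the segment from any of its members to $I$. Its closure is the class of $P_0$-matrices (Fiedler and Pták 1966). These two facts underlie regularization methods for complementarity problems (Facchinei and Pang 2003). Cao and Ferris use coherent orientation as the counterpart of the P-matrix property on a general polyhedron, so it is natural to ask whether the two facts carry over. In particular, can every matrix of $\mathcal P(C)$ be joined to $I$ by *some* path in $\mathcal P(C)$?

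Later work has given other proofs, characterizations and extensions of Robinson's theorem (Scholtes 1996, Dontchev and Rockafellar 1996, Ioffe 2015), and has extended the pivotal method (Kim, Huber and Ferris 2018). We know of none that treats the topology of $\mathcal P(C)$ for general $C$. Our last theorem is in the spirit of the universality theorem of Mnëv (1988). The closest result of that kind known to us concerns the frames that induce a given orientation on the faces of a polytope (Laplante-Anfossi, Medina-Mardones and Padrol 2025). We use neither result. Our use of skew-symmetric entries to make many minors positive at once has a precedent in the P-matrix completions of Johnson and Kroschel (1996).

In §2 we construct the required path when $A+A^T$ has at most one negative eigenvalue, and when $\dim C\le3$. In §3 we build simple polytopes on which a few determinants can be adjusted independently. In §4 we use them to isolate a single ray of matrices, which settles the question about $P_0$-matrices (Theorem 4.3). In §5 we enlarge this ray to components of $\mathcal P(C)$. We obtain arbitrarily many components in dimension four (Theorem 5.3), and a component of any prescribed finite connected homotopy type in a suitable dimension (Theorem 5.4).

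Our notation is as follows. Matrices carry the Frobenius inner product and norm. The symmetric part of $A$ is $\operatorname{sym}A$, and $\nu(A)$ is its number of negative eigenvalues. Thus $A$ is monotone when $\nu(A)=0$, and we call $A$ positive definite when $\operatorname{sym}A$ is. For a subspace $L$ we put $\det_LA=\det(G^TAG)$, where the columns of $G$ are an orthonormal basis of $L$, and $\det_{\{0\}}A=1$. Any other basis gives the same sign. The subspace parallel to the affine hull of $F$ is $\operatorname{par}F$. Finally, $J$ is the rotation of $\mathbb R^2$ through $\pi/2$. For $2\times2$ matrices,

$$\operatorname{adj}Y=JY^TJ^T,\qquad \det(Y+H)=\det Y+\langle JYJ^T,H\rangle+\det H. \tag{1}$$

**2. Deformation to a monotone problem.** The cell of the normal manifold belonging to a face $F$ is the sum of $F$ and its normal cone. On this cell $A_C$ is affine, with determinant $\det_{\operatorname{par}F}A$. A vertex gives the determinant 1, so Robinson's theorem takes the following form.

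THEOREM 2.1 (Robinson 1992). *Let $C$ be a nonempty pointed polyhedral convex set. Then* (AVI) *has exactly one solution for every $a$ if and only if $A$ belongs to*

$$\mathcal P(C):=\{A\mid \det\nolimits_{\operatorname{par}F}A>0\ \text{for every nonempty face }F\text{ of }C\}.$$

The set $\mathcal P(C)$ is an open cone containing the convex set of positive definite matrices. We write $\mathcal P_0(C)$ for the set defined by the corresponding weak inequalities.

THEOREM 2.2. *Let $C\subset\mathbb R^n$ be pointed, $n\ge2$. The matrices in $\mathcal P(C)$ whose symmetric part has at least $n-1$ positive eigenvalues form a contractible set. Every $A\in\mathcal P(C)$ with $\nu(A)\le1$ can be joined to $I$ in $\mathcal P(C)$.*

PROOF. Write $A=S+K$ with $S$ symmetric and $K$ skew. Let $\lambda_1\le\lambda_2$ be the two least eigenvalues of $S$, so that $\lambda_2>0$. Let $u$ be a vector in the eigenspace of $\lambda_1$ with $\|u\|^2=\max\{0,\lambda_2/2-\lambda_1\}$. Then $uu^T$ depends continuously on $A$, and $H:=S+uu^T$ is positive definite. Put

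$$A_s=H-s^2uu^T+sK,\qquad 0\le s\le1.$$

The symmetric part of $A_s$ has at least $n-1$ positive eigenvalues.

Restrict all these forms to $\operatorname{par}F$, in a basis in which $H$ is the identity. The symmetric part of $(I+sK)^{-1}$ is $(I+s^2K^TK)^{-1}$. Hence, for $s>0$,

$$\det(I+sK-s^2uu^T)=\det(I+sK)\,\bigl[1-u^T(s^{-2}I+K^TK)^{-1}u\bigr].$$

The first factor is positive. The second is positive at $s=1$ and does not decrease as $s$ decreases. So $A_s\in\mathcal P(C)$ for all $s$, and the segment from $A_0=H$ to $I$ completes the contraction.

If $\nu(A)\le1$, first move to $A+\epsilon I$ for a small $\epsilon>0$. □

THEOREM 2.3. *If $C$ is pointed and $\dim C\le3$, then $\mathcal P(C)$ is path connected.*

PROOF. Only the restriction of the form $A$ to $\operatorname{par}C$ matters, so we may assume $n=\dim C$. The case $n\le1$ is trivial. Otherwise $C$ has an edge, so $S=\operatorname{sym}A$ has a positive eigenvalue. By Theorem 2.2 and openness, it remains to treat $n=3$ with $S$ having one positive and two negative eigenvalues.

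Replacing $(C,A)$ by $(T^{-1}C,T^TAT)$, we may assume $S=\operatorname{diag}(1,-1,-1)$. It suffices to reach a positive definite matrix. Write the skew part as $Kz=k\times z$. Then $A\in\mathcal P(C)$ means that

$$e^TSe>0,\qquad h^TSh+\langle k,h\rangle^2>0,\qquad 1+k^TSk>0 \tag{2}$$

for all edge directions $e$ and facet normals $h$. Each $h$ is orthogonal to some $e$, so $h^TSh<0$, and therefore $\langle k,h\rangle\ne0$. After a perturbation, $k^TSk\neq0$.

Suppose that $k^TSk<0$. A further change of variables preserving $S$ gives $k=(0,0,\kappa)$ with $0<\kappa<1$. By (2), $|e_1|>|e_2|$, $|h_1|>|h_2|$ and $h_3\ne0$. If the edge lies in the facet, then $e_1h_1+e_2h_2=-e_3h_3$, so $h_1h_3$ has the sign of $-e_1e_3$. Any two facets are joined by a chain of facets sharing edges. Hence $h_1h_3$ has the same sign $\sigma$ for all facets. Moving $k$ along $(\sigma t,0,\kappa)$, $t\ge0$, increases $k^TSk$ and every $|\langle k,h\rangle|$. We may therefore assume $k^TSk>0$.

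Now $S+tK\in\mathcal P(C)$ for all $t\ge1$. For large $t$, also $S+\eta I+tK\in\mathcal P(C)$ for all $\eta\in[0,2]$. Indeed, the edge conditions persist, and the other determinants are dominated by $t^2\langle k,h\rangle^2$ and $t^2k^T(S+\eta I)k$. At $\eta=2$ the matrix is positive definite. □

**3. A family of simple polytopes.** Vertices are easier to move than facets, so we work with polars. Let $D$ be a simplicial $n$-polytope with $0$ in its interior, and let $C$ be its polar, a simple polytope. The *determinant of $M$ on a face* of $D$ is $\det(G^TMG)$, where the columns of $G$ are the vertices of that face. Only nonempty proper faces are considered. Let $\mathcal Q(D)$ be the set of matrices with positive determinant on every face.

LEMMA 3.1. *Inversion maps $\mathcal Q(D)$ homeomorphically onto $\mathcal P(C)$ and preserves $\nu$. If $\det M>0$, then $M^{-1}\in\mathcal P_0(C)$ if and only if $M$ has nonnegative determinant on every face of $D$.*

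PROOF. The subspaces $\operatorname{par}F$, for the faces $F\ne C$, are the orthogonal complements of the linear spans $L$ of the faces of $D$. Jacobi's identity gives $\det_{L^\perp}M^{-1}=\det_LM/\det M$. The facets of $D$ force $\det M>0$, and the face $F=C$ forces $\det A>0$. Finally, $\operatorname{sym}M^{-1}=M^{-1}(\operatorname{sym}M)M^{-T}$. □

Let $n\ge4$. Write $\mathbb R^n=V\oplus W\oplus U$, with $V=W=\mathbb R^2$ and $U=\mathbb R^{n-4}$, and write points as $(v,w,u)$. Put $\Gamma=I+J$, a multiple of the rotation through $\pi/4$, and

$$M_\tau=\begin{bmatrix}0&I+\tau\Gamma&0\\-I+\tau\Gamma^T&I&0\\0&0&I\end{bmatrix}. \tag{3}$$

The matrix $M_0$ is monotone. For $\tau>0$, the symmetric part of $M_\tau$ is nonsingular and $\nu(M_\tau)=2$.

The polytope depends on a number $\theta\in(0,1/8]$ and an integer $\ell\ge0$. Choose an even number of equally spaced unit vectors $c_j\in V$, so many that every arc of length $\theta/4$ contains at least $2n^2+\ell+7$ of them. Call the indices of three antipodal pairs *single*, and the other indices *double*.

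LEMMA 3.2. *There is a simplicial $n$-polytope $D$, with $0$ in its interior, whose vertices are divided into sets called caps, one for each $j$, with the following properties.*

(a) *Cap $j$ consists of $n$ base vertices and one or two apexes in $V$. If $j$ is single, its one apex is a positive multiple of $c_j$. If $j$ is double, its two apexes are joined by an edge.*

(b) *A face containing an apex of cap $j$ has all its vertices in cap $j$.*

(c) *The $W$-components of any two base vertices are linearly independent.*

(d) *For a base vertex $q=(v,w,u)$ of cap $j$, let $r(q)$ be the unit vector orthogonal to $w$ that is nearer to $c_j$. For every apex $p$ of that cap, $\angle(p,c_j)<\angle(r(q),c_j)<\theta/8$.*

PROOF. In the hyperplane $\{z\mid\langle c_j,z\rangle=1\}$ take a generic $(n-1)$-simplex $\Sigma_j$ with $c_j$ in its relative interior. Take it so small that it lies strictly beneath the other such hyperplanes. Contract it in the direction $(0,c_j,0)$ until $\angle(r(q),c_j)<\theta/8$ at each vertex $q$.

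Now perturb all these vertices slightly into general position. Then (c) holds, $r(q)\ne c_j$, any $n+1$ of the vertices are affinely independent, and the line $V\cap\operatorname{par}\Sigma_j$ is parallel to no facet of $\Sigma_j$. Each $\Sigma_j$ is a facet of $D_0=\operatorname{conv}\bigcup_j\Sigma_j$, and $0\in\operatorname{int}D_0$. The ray through $c_j$ meets $\operatorname{ri}\Sigma_j$ in a point $o_j$.

Add the apexes just beyond $o_j$. For single $j$, put the apex on the ray. For double $j$, put the two apexes on a line in $V$ parallel to $\Sigma_j$. If they are close enough to $o_j$, then (a) and (d) hold.

The midpoint of $o_j$ and any point of $D_0\setminus\Sigma_j$ is interior to $D_0$. So the midpoint of an apex and a vertex of another cap is interior too, which proves (b). By general position, no hyperplane contains $n+1$ base vertices or $n+1$ vertices of one cap. Hence $D$ is simplicial. □

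A *tilt* of cap $j$ is a linear map $Z_j:V\to W\oplus U$. Applying it replaces each apex $p$ of that cap by $\hat Z_jp$, where $\hat Z_j=\begin{bmatrix}I\\Z_j\end{bmatrix}$. Small tilts give a simplicial polytope $D(Z)$ with the same faces as $D$ and with $0$ in its interior. Put

$$Y_j(M)=\hat Z_j^TM\hat Z_j .$$

Call a face *exceptional* if its vertex set is $\{p\}$, $\{p,p'\}$ or $\{p,p',q\}$, where $p,p'$ are apexes and $q$ is a base vertex. Up to positive factors independent of $M$ and $Z$, the determinants on these faces are $p^TY_jp$, $\det Y_j$ and

$$f_q=(q^TMq)\det Y_j-q^TM\hat Z_j\,(\operatorname{adj}Y_j)\,\hat Z_j^TMq. \tag{4}$$

LEMMA 3.3. *There is $\delta>0$ such that, whenever $\|M-M_0\|<\delta$ and all $\|Z_j\|<\delta$, the polytope $D(Z)$ is as just described and*

(a) *$M$ has positive determinant on every face that is not exceptional;*

(b) *if $j$ is double and $c_j^TY_jc_j>\theta\|Y_j\|$, then $M$ has positive determinant on the exceptional vertices and triangles of cap $j$.*

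PROOF. (a) By continuity it suffices to take $M=M_0$ and $Z=0$. Since $M_0$ is monotone, $\det_LM_0\ge0$ for every $L$. Equality requires a nonzero $z\in L$ with $M_0z\perp L$. Then $z^TM_0z=0$, so $z=(v,0,0)$, and $v$ is orthogonal to the $W$-component of every vector in $L$.

Let $L$ be the span of a face. If the face has two base vertices, no such $v$ exists, by Lemma 3.2(c). If it consists of one base vertex, then $L\cap V=\{0\}$. If it consists of one base vertex $q$ and one apex $p$, then $v$ would be parallel to both $p$ and $r(q)$, contrary to Lemma 3.2(d). By Lemma 3.2(b), all other faces are exceptional.

(b) As $(M,Z_j)\to(M_0,0)$, we have $Y_j\to0$, $\hat Z_j^TMq\to w$ and $q^TM\hat Z_j\to-w^T$. So (1) and (4) give

$$f_q=\|w\|^2\,r(q)^TY_j\,r(q)+o(\|Y_j\|).$$

Every unit vector $r$ within the angle $\theta/8$ of $c_j$ satisfies $r^TY_jr>\frac34\theta\|Y_j\|$. This applies to $r(q)$ and to the directions of the apexes. □

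**4. Rigidity.** With $D$ and $\delta$ fixed, we take $\tau>0$ small and write $M_*=M_\tau=S+K$, with $S$ symmetric and $K$ skew. For a tilt with blocks $Z_W$ and $Z_U$,

$$\hat Z^TM_*\hat Z=\Lambda(Z_W)+Z^TZ,\qquad \Lambda(Z_W):=(Z_W-Z_W^T)+\tau(\Gamma Z_W+Z_W^T\Gamma^T). \tag{5}$$

The linear map $\Lambda$ is invertible. Indeed, if $\Lambda(Z_W)=0$, then $Z_W$ is symmetric and $2Z_W+JZ_W-Z_WJ=0$. Taking the inner product with $Z_W$ gives $Z_W=0$.

By the implicit function theorem, for any $Y^0$ and $Z^0_U$ and all small $s>0$ there is therefore a tilt with

$$\hat Z^TM_*\hat Z=sY^0,\qquad Z=sZ^0+O(s^2),\qquad Z^0_W=\Lambda^{-1}(Y^0). \tag{6}$$

DEFINITION 4.1. A tilt $Z$ of one cap, with $\|Z\|<\delta$, is a *test* if the following hold at $M_*$. One exceptional face of the cap has determinant zero, this determinant has nonzero derivative with respect to $Z$, and the other exceptional faces of the cap have positive determinants. The *functional* $\psi$ of the test is the derivative of the vanishing determinant with respect to $M$ at $M_*$.

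By homogeneity, $\psi(M_*)=0$ for every test.

PROPOSITION 4.2. *If $\tau$ is small enough, there are tests on at most $2n^2+7$ distinct caps, including all single caps, whose functionals satisfy*

$$\min_l\psi_l(E)<0\qquad\text{for every nonzero }E\perp M_*.$$

PROOF. Partition a direction $E$ according to $V\oplus(W\oplus U)$ as

$$E=\begin{bmatrix}X&P\\Q&R\end{bmatrix},$$

and split $P$ into blocks $P_W,P_U$ and $Q$ into blocks $Q_W,Q_U$. We describe three kinds of test and then combine them. Positive factors in functionals are ignored.

*Edge tests.* Call a pair of unit vectors $x,y\in V$ admissible if $\langle x,y\rangle>-1/2$. For such a pair put $Y_{xy}=J^Tyx^TJ$. This matrix has rank one and norm one. The largest eigenvalue of its symmetric part is $(1+\langle x,y\rangle)/2>2\theta$. Hence $c^TY_{xy}c>\theta$ for all unit $c$ in an arc of length $\theta/4$.

Take the tilt (6) with $Y^0=Y_{xy}$, any $Z_U^0$ and small $s$. By Lemma 3.3(b) and the invertibility of $\Lambda$, it is a test on any double cap with $c_j$ in that arc. By (1), its functional is

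$$\psi(E)=y^T(X+PZ+Z^TQ+Z^TRZ)\,x, \tag{7}$$

whichever of these caps is used. Let $\mathcal E$ be the closed convex cone on which the functionals of all edge tests are nonnegative.

If $E\in\mathcal E$, letting $s\to0$ gives $y^TXx\ge0$. When $|\langle x,y\rangle|<1/2$, the pair $x,-y$ is admissible as well, so $y^TXx=0$. Thus $X=0$. Dividing (7) by $s$ now gives

$$y^T(PZ^0+Z^{0T}Q)\,x\ge0. \tag{8}$$

For independent $x,y$, the vectors $Z^0_Ux$ and $Z^0_Uy$ are arbitrary. Therefore $P_U=0$ and $Q_U=0$. Write

$$P_W=G+H,\qquad Q_W=G^T-H^T.$$

*Vertex tests.* Consider an antipodal pair of single caps, with directions $\pm c$. For $z\in W$ we have

$$(\pm c+z)^TM_*(\pm c+z)=\pm2\tau c^T\Gamma z+\|z\|^2.$$

For each sign this vanishes at some $z=sJ\Gamma^Tc+O(s^2)$, with nonzero derivative in $z$. So we obtain a test on each of the two caps. On the space $\{X=0\}$, their functionals divided by $s$ converge to

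$$\pm2\,c^TGJ\Gamma^Tc. \tag{9}$$

*The triangle test.* Fix one double cap, with apexes $p,p'$. Consider the base vertices $q$ for which $\{p,p',q\}$ is a face, and let $q_0$ be one that maximizes $\angle(r(q),c_j)$. By Lemma 3.2, the vectors $p$, $p'$ and the other $r(q)$ lie strictly on one side of $r(q_0)$, within the angle $\theta/4$.

Take the open sector of angle $\pi/6$ adjacent to $r(q_0)$ on that side. Let $N$ be the indefinite symmetric matrix of norm $1/2$ whose quadratic form is positive exactly on this sector and its opposite. Put $N_\sigma=N+\sigma I$, and use the tilt (6) with $Y^0=N_\sigma+J$ and $Z^0_U=0$.

For $M=S+tK$ we have $Y_j(M)=s(N_\sigma+tJ)+O(s^2)$. With $q=(v,w,u)$ and $\gamma=\Gamma w$, formula (4) gives

$$\lim_{s\to0}\frac{f_q}{s}=(tw-\tau\gamma)^T\operatorname{adj}(N_\sigma+tJ)\,(tw+\tau\gamma)=t^2\alpha_q-\tau^2\gamma^T(\operatorname{adj}N_\sigma)\gamma, \tag{10}$$

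where $\alpha_q$ does not depend on $t$. At $t=1$ and $\tau=0$, this equals $\|w\|^2\bigl(r(q)^TNr(q)+\sigma\bigr)$.

Hence, for small $\tau$ and then small $s$, the implicit function theorem gives $\sigma$ near $0$ with $f_{q_0}(M_*)=0$ and with nonzero derivative in $\sigma$. The other exceptional faces of the cap have positive determinants, by the choice of $N$ and because $\det Y^0=1+\det N_\sigma>0$. So this tilt is a test.

By (4), on $\{X=0\}$ its functional divided by $s$ converges to a functional that does not involve $R$. The value of the limit at $K$ is the derivative of (10) at $t=1$, where (10) vanishes. This value is

$$2\alpha_{q_0}=2\tau^2(J^T\gamma)^TN_\sigma(J^T\gamma)<0. \tag{11}$$

The sign holds because $J^T\gamma$ makes the angle $\pi/4$ with the line through $r(q_0)$.

*Combining the tests.* Suppose that $E\in\mathcal E$ and that the seven limit functionals just found are nonnegative at $E$. We claim that $E$ is a multiple of $M_*$.

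By (9), the quadratic form of $GJ\Gamma^T$ vanishes on three distinct lines, so this matrix is skew. Since $\Gamma J\Gamma^T=2J$, the matrix $G$ is a multiple of $\Gamma$. Subtracting a multiple of $M_*$, we may assume $G=0$.

Define linear functionals $\kappa,\kappa'$ on $2\times2$ matrices by

$$Z_W-Z_W^T=\kappa(\Lambda(Z_W))\,J,\qquad HZ_W-Z_W^TH^T=\kappa'(\Lambda(Z_W))\,J.$$

By (5), $\kappa(Y)J$ is the skew part of $Y$, so $\kappa(Y_{xy})=\frac12y^TJx$. Thus (8) says that $\kappa(Y_{xy})\kappa'(Y_{xy})\ge0$. As $y$ passes through $x$, the first factor changes sign. Hence $\kappa'$ vanishes on all the matrices $Y_{xx}$, which span the symmetric matrices. It follows that $\kappa'=\lambda\kappa$ with $\lambda\ge0$. Then $(H-\lambda I)Z_W$ is symmetric for every $Z_W$, so $H=\lambda I$.

We have shown that $E=\lambda K+\operatorname{diag}(0,R)$ with $\lambda\ge0$. By (11), $\lambda=0$.

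Dividing (7) by $s^2$ now gives $(Z^0y)^TR(Z^0x)\ge0$. Let $|\langle x,y\rangle|<1/2$. Replacing $(y,Z^0)$ by $(-y,-Z^0)$ reverses the sign of this expression, so it is zero.

Put $z=Z^0_Wx$ and $z'=Z^0_Wy$, which are not both zero. From $Y_{xy}x=0$ and $y^TY_{xy}=0$ we get

$$x^T\Gamma z=0,\qquad y^T\Gamma z'=0,\qquad y^T(I+\tau\Gamma)z=x^T(I-\tau\Gamma)z'.$$

So $z$ and $z'$ are multiples of $J\Gamma^Tx$ and $J\Gamma^Ty$. At $\tau=0$, the coefficients of these multiples in the last equation are $y^TJ\Gamma^Tx$ and $x^TJ\Gamma^Ty$. Either can vanish only if the lines through $x$ and $y$ meet at the angle $\pi/4$, whereas they meet at more than $\pi/3$. For small $\tau$, therefore, both $z$ and $z'$ are nonzero. Since $Z^0_U$ is arbitrary,

$$(J\Gamma^Ty,\,u')^TR\,(J\Gamma^Tx,\,u)=0$$

for all $u,u'\in U$ and an open set of pairs $x,y$. Hence $R=0$, which proves the claim.

The unit vectors of $\mathcal E\cap M_*^\perp$ form a compact set, and at each of them some limit functional is negative. For small $s$, the same is then true of the seven actual tests. Consequently $0$ is interior to the convex hull of the functionals of these seven tests and all edge tests, restricted to $M_*^\perp$.

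By Steinitz's theorem, a point interior to the convex hull of a set in $\mathbb R^m$ is interior to the convex hull of at most $2m$ of its points. So at most $2n^2$ edge tests are needed. Each can be placed on any cap in an arc of length $\theta/4$, apart from the seven already used. By the choice of the $c_j$, they can be placed on distinct caps. □

Any cap not otherwise used will be *neutralized*, that is, given the tilt (6) with $Y^0=I$ and a small fixed $s$. By Lemma 3.3(b), all its exceptional faces then have positive determinant near $M_*$.

THEOREM 4.3. *For every $n\ge4$ there are a simple $n$-polytope $C$ and a matrix $A\in\mathcal P_0(C)\setminus\mathcal P(C)$ such that the only members of $\mathcal P_0(C)$ near $A$ are multiples of $A$. In particular, $\mathcal P_0(C)$ is not the closure of $\mathcal P(C)$.*

PROOF. Apply the tests of Proposition 4.2 and neutralize the other caps. Then $\det M_*>0$, and the determinants of $M_*$ on all faces are nonnegative, some being zero. For small nonzero $E\perp M_*$, one of the tested determinants is negative at $M_*+E$. By Lemma 3.1, the polar of $D(Z)$ and the matrix $A=M_*^{-1}$ have the stated properties. □

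**5. Components of $\mathcal P(C)$.** We now relax the tests slightly, so that the isolated ray becomes a thin open cone, and use $\ell$ further caps to shape this cone. Put $d=n-4$.

DEFINITION 5.1. A *model* consists of affine maps

$$B_i(\xi,P,Q)=B_i^0+\xi+P\zeta_i+\zeta_i^TQ,\qquad i=1,\dots,\ell,$$

from $\mathbb R^{2\times2}\times\mathbb R^{2\times d}\times\mathbb R^{d\times2}$ to $\mathbb R^{2\times2}$, with $\zeta_i\in\mathbb R^{d\times2}$, together with a nonempty compact set $\mathcal X$. We require that

(a) $\mathcal X$ is a relatively open subset of $\{\det B_i\ge0,\ i=1,\dots,\ell\}$;

(b) for each $i$ there is a unit vector $b_i$ with $b_i^TB_ib_i>0$ on $\mathcal X$.

PROPOSITION 5.2. *For every model there are a simple polytope $C\subset\mathbb R^{d+4}$ and a union of components of $\mathcal P(C)$ that is homotopy equivalent to $\mathcal X$. Every matrix $A$ in this union has $\nu(A)=2$.*

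PROOF. Choose $\theta\le1/8$ such that $b_i^TB_ib_i>2\theta\|B_i\|$ on $\mathcal X$ for all $i$. Construct $D$, $M_*$ and the tests for these values of $\theta$ and $\ell$. Assign to each $i$ its own untested cap, with $c_j$ within the angle $\theta/4$ of $b_i$. Neutralize the remaining caps.

Let $\mathcal H$ be the space of matrices $E\perp M_*$ with $X=0$. By Proposition 4.2,

$$\Pi=\{E\in\mathcal H\mid\psi_l(E)\ge-1\text{ for all }l\}$$

is a polytope with $0$ in its interior. Let $E(P,Q)\in\mathcal H$ be the matrix with $P_U=P$, $Q_U=Q$ and all other blocks zero.

Multiplying all $\zeta_i$ by a large constant shrinks $\mathcal X$ in the variables $P,Q$ and leaves the values of the $B_i$ on it unchanged. We may thus assume that $E(P,Q)\in\Pi$ whenever $(\xi,P,Q)\in\mathcal X$. The compact set

$$\tilde{\mathcal X}=\{(\xi,E)\mid E\in\Pi,\ (\xi,P_U,Q_U)\in\mathcal X\}$$

then retracts along segments onto a copy of $\mathcal X$.

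Regard $B_i$ as a function of $(\xi,E)$ through $(\xi,P_U,Q_U)$. In a neighborhood of $\tilde{\mathcal X}$, this set is defined by the inequalities

$$-1-\psi_l(E)\le0,\qquad -\frac{\det B_i}{b_i^TB_ib_i}\le0. \tag{12}$$

Inside that neighborhood take a compact semialgebraic neighborhood $\mathcal K$ of $\tilde{\mathcal X}$ on which $b_i^TB_ib_i>2\theta\|B_i\|$ still holds. Fix a small $\eta>0$. For small $\epsilon>0$, parametrize the hyperplane $M_*+M_*^\perp$ by

$$M=M_*+\epsilon E+\epsilon^2\operatorname{diag}(\xi,0),\qquad (\xi,E)\in\mathbb R^{2\times2}\times\mathcal H.$$

We choose the final tilts as follows.

By Definition 4.1, the tilt of test $l$ can be changed by $O(\epsilon)$ so that its vanishing determinant $f_l$ takes the value $(1+\eta)\epsilon$ at $M_*$. Then

$$\epsilon^{-1}f_l(M)\to1+\eta+\psi_l(E). \tag{13}$$

The other exceptional faces of that cap keep positive determinants.

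On the cap $j$ assigned to $i$, put $Z_U=\epsilon\zeta_i$. Use (5) to choose $Z_W=O(\epsilon^2)$ with $Y_j(M_*)=\epsilon^2(B_i^0+\eta Jb_ib_i^TJ^T)$. Then

$$\epsilon^{-2}Y_j(M)\to B_i+\eta Jb_ib_i^TJ^T,\qquad \epsilon^{-4}\det Y_j(M)\to\det B_i+\eta\,b_i^TB_ib_i, \tag{14}$$

where the second limit uses (1). On $\mathcal K$ we have $c_j^TB_ic_j>\frac32\theta\|B_i\|$. So Lemma 3.3(b) applies throughout $\mathcal K$ when $\eta$ and then $\epsilon$ are small.

For $(\xi,E)\in\mathcal K$, it follows that $M\in\mathcal Q(D(Z))$ exactly when all the functions

$$\eta-\epsilon^{-1}f_l(M),\qquad \eta-\frac{\epsilon^{-4}\det Y_j(M)}{b_i^TB_ib_i}$$

are less than $\eta$. The limits (13) and (14) are limits of polynomials of bounded degree, so these functions converge in $C^1$ to the left sides of (12). By Lemma A.1, the set $\Omega$ of such points $(\xi,E)$ is homotopy equivalent to $\tilde{\mathcal X}$ and has its closure in $\operatorname{int}\mathcal K$.

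The positive multiples of the corresponding matrices $M$ therefore form an open and closed subset of the cone $\mathcal Q(D(Z))$, homeomorphic to $\Omega\times\mathbb R$. For small $\epsilon$ they all have $\nu=2$, because $\operatorname{sym}M_*$ is nonsingular. Lemma 3.1 completes the proof. □

Both of our models use the set $\mathcal Y$ of the eight matrices

$$\pm\tfrac12\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad\pm\tfrac12\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad\pm\tfrac12\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad\pm\tfrac12\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$

They have rank one and indefinite symmetric parts, and they span $\mathbb R^{2\times2}$. By (1), $\xi=0$ is an isolated solution of the system $\det(Y+\xi)\ge0$, $Y\in\mathcal Y$.

THEOREM 5.3. *For every $m$ there is a simple polytope $C\subset\mathbb R^4$ such that $\mathcal P(C)$ has at least $m$ components on which $\nu=2$.*

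PROOF. Take $d=0$, the maps $Y+\xi-iJ$ for $Y\in\mathcal Y$ and $i=1,\dots,m$, and $\mathcal X=\{J,2J,\dots,mJ\}$. At $\xi=kJ$,

$$\det(Y+(k-i)J)=(k-i)^2+(k-i)\langle Y,J\rangle,\qquad|\langle Y,J\rangle|=\tfrac12 .$$

This is positive for $k\ne i$ and zero for $k=i$. So every point of $\mathcal X$ is an isolated solution, and condition (a) holds. Adding a multiple of $J$ does not change a quadratic form, so condition (b) holds too. Apply Proposition 5.2. □

The number of components is also unbounded in each dimension $n>4$. Indeed, restriction to $\mathbb R^4$ maps $\mathcal P(C\times[0,1]^{n-4})$ continuously onto $\mathcal P(C)$.

THEOREM 5.4. *Let $\mathcal T$ be a finite connected simplicial complex with at most $d$ vertices and at most $d$ maximal simplices. There is a simple polytope $C\subset\mathbb R^{d+4}$ such that some component of $\mathcal P(C)$ is homotopy equivalent to $\mathcal T$. Every matrix $A$ in this component has $\nu(A)=2$.*

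PROOF. List the maximal simplices, with repetitions if necessary, as $\sigma_1,\dots,\sigma_d\subset\{1,\dots,d\}$. Let $\alpha,\alpha'$ be the rows of $P$, let $\beta',\beta$ be the columns of $Q$, and let $z_1,z_2$ be the columns of $\zeta$. Then

$$P\zeta+\zeta^TQ=\begin{bmatrix}\langle\alpha+\beta',z_1\rangle&\langle\alpha,z_2\rangle+\langle\beta,z_1\rangle\\ \langle\alpha',z_1\rangle+\langle\beta',z_2\rangle&\langle\alpha'+\beta,z_2\rangle\end{bmatrix}. \tag{15}$$

We work in the open region where $\xi$ is near $0$ and these four vectors have norm less than 2. The model has three groups of maps.

First, take $Y+\xi$ for $Y\in\mathcal Y$. These force $\xi=0$.

Second, take $z_1=0$ or $z_2=0$, and let $B^0$ have zero diagonal and off-diagonal entries $\rho$ and $-\mu$, in either order, with $\mu$ large. At $\xi=0$, one diagonal entry of $B$ vanishes. By (15), $\det B$ is then a positive factor times $\rho+\langle\omega,z\rangle$. Here $z$ is the other column of $\zeta$, and $\omega$ can be made any one of $\alpha,\alpha',\beta,\beta'$. So we can impose any linear inequality on any one of the four vectors. We impose $\alpha'=\beta'=0$ and $\alpha,\beta\in\Delta$, where $\Delta$ is the standard simplex of $\mathbb R^d$.

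Third, for each pair with $i\notin\sigma_k$, let $z_1$ be the $i$th coordinate vector and $z_2$ the negative of the $k$th. Let $B^0$ have $-\mu$ in position $(1,2)$ and zeros elsewhere. Under the previous constraints, $\det B=-\alpha_i\beta_k$.

The solution set in our region is therefore the compact set

$$\mathcal X=\{(\alpha,\beta)\in\Delta\times\Delta\mid\operatorname{supp}\alpha\subset\sigma_k\text{ whenever }\beta_k>0\}.$$

Condition (b) holds for the first group by the choice of $\mathcal Y$. For the other two it holds with $b=(1,-1)/\sqrt2$ when $\mu$ is large.

It remains to identify $\mathcal X$, which is a form of the construction of Dowker (1952). Cover it by the subcomplexes $\mathcal X_k$ on which $\operatorname{supp}\alpha\subset\sigma_k$. An intersection of these is nonempty exactly when the corresponding $\sigma_k$ meet. In that case it is contractible: move $\beta$ linearly to the $k$th coordinate vector for one of the indices $k$ involved, and then contract $\alpha$ in the common simplex.

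By the nerve theorem, a finite polyhedral complex covered by subcomplexes whose nonempty intersections are contractible is homotopy equivalent to the nerve of the cover (Björner 1995). The cover of $\mathcal T$ by the $\sigma_k$ has this property and has the same nerve. So $\mathcal X$ is homotopy equivalent to $\mathcal T$, and Proposition 5.2 applies. □

COROLLARY 5.5. *Let $A$ lie in one of the components given by Theorem 5.3 or Theorem 5.4. The method of Cao and Ferris solves* (AVI) *for every $a$, with a monotonically decreasing parameter. However, every continuous path from $A$ to a monotone matrix contains a matrix for which* (AVI) *has more than one solution for some $a$.*

PROOF. The first assertion is Theorem 2.3 of Cao and Ferris (1996). Since $\nu=2$ on the component, the path must leave $\mathcal P(C)$. As $C$ is compact, a solution always exists. By Theorem 2.1, it is therefore uniqueness that fails. □

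**6. Conclusions.** A uniquely solvable affine variational inequality over a pointed polyhedron can be deformed to a monotone one, keeping unique solvability for all constant terms, if the dimension is at most three or the symmetric part has at most one negative eigenvalue. Both statements fail at the next step, even for simple polytopes. Pivoting therefore solves problems that no continuation of the matrix from a monotone one can reach without losing uniqueness for some constant term.

Theorem 5.4 describes one component and not all of $\mathcal P(C)$, and our polytopes have many facets. We have not determined the least number of facets for which $\mathcal P(C)$ can be disconnected, or the possible topology of the component containing $I$.

**Appendix A. Stability of sublevel sets.** The following lemma combines the neighborhood argument of Durfee (1983) with the stability argument of Guddat, Jongen and Rückmann (1986).

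LEMMA A.1. *Let $g_1,\dots,g_r$ be rational functions without poles near a compact semialgebraic set $\mathcal K\subset\mathbb R^k$, and put $g=\max_ig_i$. Suppose that $\mathcal X=\{x\in\mathcal K\mid g(x)\le0\}$ is nonempty and lies in $\operatorname{int}\mathcal K$. Then every sufficiently small $\eta>0$ has the following property. If $g_i^\epsilon\to g_i$ in $C^1$ near $\mathcal K$, then for small $\epsilon$ the set $\{x\in\mathcal K\mid\max_ig^\epsilon_i(x)<\eta\}$ is homotopy equivalent to $\mathcal X$ and has its closure in $\operatorname{int}\mathcal K$.*

PROOF. All sets are taken in $\mathcal K$. A continuous semialgebraic function on a compact semialgebraic set is linear on the simplices of some triangulation (Coste 2000). Applied to $\max\{g,0\}$, this shows that $\{g<\eta\}$ deformation retracts onto $\mathcal X$ for small $\eta$.

Call $x$ critical if $0$ lies in the convex hull of the gradients of the $g_i$ that attain the maximum at $x$. The critical set is semialgebraic. It is thus a finite union of connected smooth manifolds, on each of which the maximizing indices are constant. On such a manifold the maximizing functions agree, so they have a common tangential gradient, which must be zero. Hence $g$ has finitely many critical values.

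Take $\eta$ so small that $[\eta/2,2\eta]$ contains no critical value and $g>2\eta$ on the boundary of $\mathcal K$. A partition of unity gives a smooth vector field $\chi$ near the compact set $\{\eta/2\le g\le2\eta\}$, with $\langle\chi,\nabla g_i\rangle<-1$ on that set for every maximizing index $i$.

Put $g^\epsilon=\max_ig_i^\epsilon$. By compactness, for small $\epsilon$ the same inequality holds for the functions $g_i^\epsilon$ that attain $g^\epsilon$, and $|g^\epsilon-g|<\eta/2$. Both $g$ and $g^\epsilon$ then decrease at rate at least one along the flow of $\chi$ in that set. Following the flow until $g=\eta/2$ deformation retracts both $\{g<\eta\}$ and $\{g^\epsilon<\eta\}$ onto $\{g\le\eta/2\}$. Finally, $\{g^\epsilon<\eta\}\subset\{g\le3\eta/2\}\subset\operatorname{int}\mathcal K$. □

**References**

Björner, A. (1995). Topological methods. In *Handbook of Combinatorics*, Elsevier, Amsterdam, 1819–1872.

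Cao, M. and M. C. Ferris (1996). A pivotal method for affine variational inequalities. *Math. Oper. Res.* **21** 44–64.

Coste, M. (2000). *An Introduction to O-minimal Geometry*. Istituti Editoriali e Poligrafici Internazionali, Pisa.

Dontchev, A. L. and R. T. Rockafellar (1996). Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optimization* **6** 1087–1105.

Dowker, C. H. (1952). Homology groups of relations. *Ann. of Math.* **56** 84–95.

Durfee, A. H. (1983). Neighborhoods of algebraic sets. *Trans. Amer. Math. Soc.* **276** 517–530.

Facchinei, F. and J. S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York.

Fiedler, M. and V. Pták (1966). Some generalizations of positive definiteness and monotonicity. *Numer. Math.* **9** 163–172.

Guddat, J., H. Th. Jongen and J. Rückmann (1986). On stability and stationary points in nonlinear optimization. *J. Austral. Math. Soc. Ser. B* **28** 36–56.

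Ioffe, A. D. (2015). Polyhedrality, complementarity and regularity with applications to variational inequalities over polyhedral sets. arXiv:1508.06607.

Johnson, C. R. and B. K. Kroschel (1996). The combinatorially symmetric P-matrix completion problem. *Electron. J. Linear Algebra* **1** 59–63.

Kim, Y., O. Huber and M. C. Ferris (2018). A structure-preserving pivotal method for affine variational inequalities. *Math. Programming* **168** 93–121.

Laplante-Anfossi, G., A. M. Medina-Mardones and A. Padrol (2025). Framed polytopes and higher categories. arXiv:2510.12937.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* **1346** 527–543.

Robinson, S. M. (1992). Normal maps induced by linear transformations. *Math. Oper. Res.* **17** 691–714.

Samelson, H., R. M. Thrall and O. Wesler (1958). A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.* **9** 805–807.

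Scholtes, S. (1996). Homeomorphism conditions for coherently oriented piecewise affine mappings. *Math. Oper. Res.* **21** 955–978.
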